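\documentclass[12pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Escaping a Triangular Forest by Curve and Polygonal Chain: A Short Proof of Equivalence, Existence, and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Deng's theorem that the escape paths of an arbitrary triangle are characterized by one support function inequality, and that the resulting minimization problem is the limit of its polygonal discretizations. For a fixed heading, the starting points at a given height from which a path fails to escape form an interval. We read the inequality off the length of this interval, which proves necessity and sufficiency together. We then normalize the length of the path and obtain existence and convergence from one comparison estimate, with explicit error bounds. Closed curves and convex polygons follow as corollaries.
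\end{abstract}

\noindent\textbf{Classification}

Metric Geometry (math.MG); Optimization and Control (math.OC)

52A40 (Inequalities and Extremum Problems)

49Q10 (Optimization of Shapes Other Than Minimal Surfaces)

\tableofcontents

\section{Introduction}

Bellman's lost-in-a-forest problem \cite{Bellman} asks how short a path can be if it must reach the boundary of a known region from every position and heading. Moser's worm problem asks how small a region can be if it must hold a copy of every unit arc. For a fixed convex shape, scaling turns one question into the other; see Finch and Wetzel \cite{FW}.

For triangles, exact answers are known only in special cases. Besicovitch \cite{Besicovitch} found a zigzag escape path for the equilateral triangle, and Coulton and Movshovich \cite{CM} proved it optimal. Temerev and Doria \cite{TD} solved the isosceles triangle with base angle $36^\circ$. On the worm side, Wichiramala and Panraksa \cite{WP} showed that Wetzel's right triangle covers all unit arcs. For an arbitrary triangle, Deng \cite[Theorems 4, 5, 6 and 8]{Deng} characterized escape by a weighted support inequality, and gave existence and convergence theorems for the corresponding optimization problems.

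The two closest proofs of the characterization are \cite[Theorem 4]{Deng} and, for an isosceles triangle, \cite[Lemma 3.2]{TD}. Both begin with a weighted identity, among the distances to the sides or among their normals. Both prove sufficiency by contradiction. For necessity, both perturb the support values and then need a point realizing the perturbed values. This point comes from surjectivity onto a simplex of distances in \cite{Deng}, and from a linear system in \cite{TD}. The weighted sum is also a mixed area, so the criterion belongs to the theory of circumscribed simplices of Lutwak \cite{Lutwak}; see Klain \cite[Section 4]{Klain}.

The contribution of this paper is a simpler proof of these results. Our proof of the characterization solves the three inequalities of the triangle for one coordinate. It needs no weighted identity, realization step, perturbation or mixed area, and the two implications are a single computation. For convergence, \cite{Deng} uses a dilated recovery sequence and several arguments by compactness and lower semicontinuity of length. We replace these by two inequalities between reciprocal optimal values, which also give rates. We also prove that the minimum is attained, where the argument printed for \cite[Theorem 5]{Deng} exhibits only a feasible path. The one outside result used for triangles is the Arzel\`a--Ascoli theorem.

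The devices themselves are familiar. Solving for one coordinate is the simplest case of Fourier--Motzkin elimination. Normalizing the length is the forest--worm duality of \cite{FW}. Canel \cite{Canel} also maximizes a Lipschitz measure of escape over a compact set of paths, in order to study computability. Inscribed chains and the Lipschitz bound in the angle are used in \cite{Deng}.

\section{Statement and proof of formulas}

\subsection{Setting and idea of proof}

Let $\alpha,\beta>0$ and $\alpha+\beta<\pi$. Let $\mathcal T$ be the triangle above the base from $(0,0)$ to $(1,0)$, with base angles $\alpha$ and $\beta$. Every triangle is similar to one of these. The interior of $\mathcal T$ is given by
\begin{equation}\label{eq:T}
x\sin\alpha-y\cos\alpha>0,\qquad (1-x)\sin\beta-y\cos\beta>0,\qquad y>0 .
\end{equation}
With $e(\phi)=(\cos\phi,\sin\phi)$, the corresponding outer normals are $e(\frac\pi2+\alpha)$, $e(\frac\pi2-\beta)$ and $e(-\frac\pi2)$.

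A \emph{path} is a continuous map $\gamma:[0,1]\to\mathbb R^2$ with $\gamma(0)=0$. Its length is $\ell(\gamma)$. Let $R_\theta$ be the rotation through $\theta$. The path \emph{escapes} if $s+R_\theta\gamma$ meets $\partial\mathcal T$ for all $s\in\mathcal T$ and all $\theta$. Since $s+R_\theta\gamma$ is connected and contains $s$, escape fails exactly when $s+R_\theta\gamma$ lies in the interior of $\mathcal T$ for some $s\in\mathbb R^2$ and some $\theta$. The idea is to look for such an $s$ on one horizontal line at a time.

\subsection{Formula for covering curve}

Let $h_\gamma(\phi)=\max_p\gamma(p)\cdot e(\phi)$ be the support function of $\gamma$. Put
\[
\kappa=\cot\alpha+\cot\beta=\frac{\sin(\alpha+\beta)}{\sin\alpha\sin\beta}>0,
\qquad
A=\frac1{\sin\alpha}+\frac1{\sin\beta}+\kappa ,
\]
and define the continuous $2\pi$-periodic function
\begin{equation}\label{eq:f}
f_\gamma(t)=\frac{h_\gamma(t+\pi+\alpha)}{\sin\alpha}+\frac{h_\gamma(t+\pi-\beta)}{\sin\beta}+\kappa\,h_\gamma(t).
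\end{equation}
Multiplied by $\sin\alpha\sin\beta$, the inequality $f_\gamma(t)\ge1$ is the constraint of \cite{Deng}:
\begin{equation}\label{eq:constraint}
\sin\beta\,h_\gamma(t+\pi+\alpha)+\sin\alpha\,h_\gamma(t+\pi-\beta)+\sin(\alpha+\beta)\,h_\gamma(t)\ge\sin\alpha\sin\beta .
\end{equation}

\subsection{Formula for covering polygonal chain}

Let $\mathcal C_K$ be the set of polygonal paths with at most $K$ segments, and let $\mathcal C_\infty$ be the set of rectifiable paths. Put
\[
g_M(\gamma)=\min_{j\in\mathbb Z}f_\gamma(2\pi j/M),\qquad g_\infty(\gamma)=\min_{t\in\mathbb R}f_\gamma(t).
\]
These functionals are homogeneous: $g_M(\rho\gamma)=\rho\,g_M(\gamma)$ for $\rho>0$. For $K,M\in\{1,2,\dots,\infty\}$, consider the problem
\begin{equation}\label{eq:problem}
v_{K,M}=\inf\{\ell(\gamma):\gamma\in\mathcal C_K,\ g_M(\gamma)\ge1\}.
\end{equation}
It includes the three problems of \cite[Section 2.4]{Deng}. The continuous problem has value $v=v_{\infty,\infty}$, the polygonal problem has value $v_K=v_{K,\infty}$, and the fully discrete problem has $K$ and $M$ finite. We read $1/\infty$ as $0$.

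\subsection{Proof of equivalence, existence, and convergence}

\begin{theorem}[Equivalence]\label{thm:equiv}
A path $\gamma$ escapes $\mathcal T$ if and only if Eq~\eqref{eq:constraint} holds for every $t\in[0,2\pi)$.
\end{theorem}

\begin{proof}
Fix $\theta$ and put $t=-\theta-\pi/2$. The greatest advances of $R_\theta\gamma$ along the three outer normals are
\[
H_1=h_\gamma(t+\pi+\alpha),\qquad H_2=h_\gamma(t+\pi-\beta),\qquad H_3=h_\gamma(t).
\]
So $(x,y)+R_\theta\gamma$ lies in the interior of $\mathcal T$ exactly when the left sides of Eq~\eqref{eq:T} exceed $H_1,H_2,H_3$ respectively, that is, when
\begin{equation}\label{eq:slice}
y\cot\alpha+\frac{H_1}{\sin\alpha}<x<1-y\cot\beta-\frac{H_2}{\sin\beta},\qquad y>H_3 .
\end{equation}
The upper bound for $x$ minus the lower bound is
\[
1-f_\gamma(t)-\kappa\,(y-H_3).
\]
Since $\kappa>0$, this is positive for some $y>H_3$ if and only if $f_\gamma(t)<1$. Hence escape fails if and only if $f_\gamma(t)<1$ for some $t$.
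\end{proof}

Thus $v$ is the infimum of the lengths of escape paths. Existence and convergence both come from the next estimate.

\begin{lemma}[Comparison]\label{lem}
Let $\gamma,\eta$ be paths with $\ell(\gamma)\le1$, and suppose that every point of $\gamma$ is within $\varepsilon$ of a point of $\eta$. Then, for $1\le M\le\infty$,
\begin{equation}\label{eq:compare}
g_M(\gamma)\le g_M(\eta)+A\varepsilon,
\qquad
g_\infty(\gamma)\le g_M(\gamma)\le g_\infty(\gamma)+\frac{\pi A}{M}.
\end{equation}
\end{lemma}

\begin{proof}
Every point $q$ of $\gamma$ has $|q|\le1$, so
\[
q\cdot e(\phi)\le q\cdot e(\phi')+|\phi-\phi'|\le h_\eta(\phi')+\varepsilon+|\phi-\phi'| .
\]
The coefficients in Eq~\eqref{eq:f} are positive with sum $A$. Therefore
\[
f_\gamma(t)\le f_\eta(t')+A(\varepsilon+|t-t'|).
\]
Taking $t=t'$ gives the first claim. For the second, take $\eta=\gamma$ and $\varepsilon=0$, let $t'$ minimize $f_\gamma$, and let $t$ be the nearest grid angle. The inequality $g_\infty\le g_M$ holds by definition.
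\end{proof}

Let $X$ be the set of $1$-Lipschitz paths. It is closed, bounded and equicontinuous, so it is compact in the uniform norm by the Arzel\`a--Ascoli theorem. Its members have length at most $1$, and every path of length at most $1$ belongs to $X$ when parametrized at constant speed.

\begin{theorem}[Existence]\label{thm:exist}
For all $K,M\in\{1,2,\dots,\infty\}$, problem \eqref{eq:problem} has a minimizer, and
\begin{equation}\label{eq:dual}
\frac1{v_{K,M}}=\max\{g_M(\gamma):\gamma\in\mathcal C_K,\ \ell(\gamma)\le1\}>0 .
\end{equation}
In particular, a shortest escape path exists.
\end{theorem}

\begin{proof}
The maximum is taken over a compact set: over $X$ if $K=\infty$, and otherwise over a closed bounded set of vertex lists in $\mathbb R^{2K}$. By Lemma~\ref{lem}, $g_M$ is continuous there, so it attains a maximum $\mu$ at some $\eta$. A segment longer than the diameter of $\mathcal T$ escapes, so $\mu>0$ by Theorem~\ref{thm:equiv} and homogeneity.

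The path $\eta/\mu$ is feasible for \eqref{eq:problem} and has length at most $1/\mu$. Any feasible $\gamma$ has a length $L>0$, and $\mu\ge g_M(\gamma/L)\ge1/L$ gives $L\ge1/\mu$.
\end{proof}

\begin{theorem}[Convergence]\label{thm:conv}
For all $K$ and $M$,
\begin{equation}\label{eq:rates}
0\le\frac1v-\frac1{v_K}\le\frac{A}{2K},
\qquad
0\le\frac1{v_{K,M}}-\frac1{v_K}\le\frac{\pi A}{M}.
\end{equation}
Hence $v_K\to v$ as $K\to\infty$; $v_{K,M}\to v_K$ as $M\to\infty$; and $v_{K_n,M_n}\to v$ whenever $K_n,M_n\to\infty$.

Moreover, let $\gamma_n$ be paths of constant speed with $\ell(\gamma_n)\to v$ and $g_{M_n}(\gamma_n)\ge1$, where $M_n\to\infty$ and $M_n=\infty$ is allowed. Then a subsequence converges uniformly to a shortest escape path.
\end{theorem}

\begin{proof}
Choose $\gamma\in X$ with $g_\infty(\gamma)=1/v$. The chain with vertices $\gamma(i/K)$, $0\le i\le K$, has length at most $1$, and every point of $\gamma$ is within $1/(2K)$ of a vertex. So Eqs~\eqref{eq:compare} and \eqref{eq:dual} give $1/v\le1/v_K+A/(2K)$. Also $v\le v_K$, because $\mathcal C_K\subset\mathcal C_\infty$. This proves the first half of Eq~\eqref{eq:rates}. The second half follows by maximizing the second half of Eq~\eqref{eq:compare} over the paths in $\mathcal C_K$ of length at most $1$.

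For the last claim, put $L_n=\ell(\gamma_n)$. Along a subsequence, $\gamma_n/L_n\in X$ converges to some $\eta\in X$. By Lemma~\ref{lem},
\[
g_\infty(\eta)=\lim g_\infty(\gamma_n/L_n)\ge\lim\Big(\frac1{L_n}-\frac{\pi A}{M_n}\Big)=\frac1v .
\]
So $v\eta=\lim\gamma_n$ escapes, and its length is at most $v$.
\end{proof}

The last claim applies in particular to asymptotically optimal polygonal paths. A choice of parametrization, left implicit in \cite{Deng}, is necessary there: if $\gamma_n$ completed its route by time $1/n$, no subsequence would converge uniformly. This finishes the proof of Theorems 4, 5, 6 and 8 of \cite{Deng}.

\begin{corollary}[Closed curve and closed polygonal chain]
Theorems~\ref{thm:exist} and \ref{thm:conv} remain true, for $K\ge2$, when all paths are required to end at the origin.
\end{corollary}

\begin{proof}
The condition $\gamma(1)=0$ is preserved by dilation, by limits and by passing to the inscribed chain. To see that $\mu>0$, traverse a long segment out and back. The proofs are otherwise unchanged.
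\end{proof}

\subsection{Extension to convex polygon}

A formula for polygons is stated without proof in \cite[Section 2.5]{Deng}. Let
\[
P=\{q:e(\phi_j)\cdot q\le b_j,\ 1\le j\le m\}
\]
be a bounded convex polygon with inradius $r>0$, and let
\[
\Lambda=\Big\{\lambda\in[0,1]^m:\ \sum\lambda_j=1,\ \sum\lambda_je(\phi_j)=0\Big\}.
\]
In this subsection only, we use Carver's theorem of the alternative \cite{Carver}: the system $e(\phi_j)\cdot s<d_j$, $1\le j\le m$, has no solution $s$ if and only if $\sum\lambda_jd_j\le0$ for some $\lambda\in\Lambda$.

\begin{corollary}[Convex polygon]
A path $\gamma$ escapes $P$ if and only if
\[
f^P_\gamma(t):=\max_{\lambda\in\Lambda}\frac{\sum\lambda_jh_\gamma(t+\phi_j)}{\sum\lambda_jb_j}\ge1\qquad\text{for all }t .
\]
Theorems~\ref{thm:exist} and \ref{thm:conv} hold for $P$, with $f^P$ in place of $f$ and $A=1/r$.
\end{corollary}

\begin{proof}
The copy $s+R_{-t}\gamma$ lies in the interior of $P$ exactly when $e(\phi_j)\cdot s<b_j-h_\gamma(t+\phi_j)$ for all $j$. By Carver's theorem, there is no such $s$ exactly when $\sum\lambda_jh_\gamma(t+\phi_j)\ge\sum\lambda_jb_j$ for some $\lambda\in\Lambda$. Since long segments escape, the compact set $\Lambda$ is nonempty.

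If $z$ is the center of a disk of radius $r$ in $P$, then $b_j\ge e(\phi_j)\cdot z+r$, so $\sum\lambda_jb_j\ge r$ on $\Lambda$. This gives the criterion. It also shows that each quotient combines support values with nonnegative coefficients of sum at most $1/r$, so Lemma~\ref{lem} holds with $A=1/r$. The two proofs used only the criterion, that lemma and homogeneity.
\end{proof}

\section{Results for triangle cover}

The functional $g_\infty$ has a direct meaning in the worm problem. We say that a set \emph{covers} a path if it contains a rotated and translated copy of it.

\begin{corollary}[Smallest cover of given shape]
For $\rho>0$, the triangle $\rho\mathcal T$ covers $\gamma$ if and only if $\rho\ge g_\infty(\gamma)$. The smallest such triangle covering all unit arcs has $\rho=1/v$ and area $1/(2\kappa v^2)$. For all $K$ and $M$,
\begin{equation}\label{eq:enclosure}
\frac1{v_{K,M}}-\frac{\pi A}{M}\le\frac1v\le\frac1{v_{K,M}}+\frac{A}{2K}.
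\end{equation}
\end{corollary}

\begin{proof}
Containment in $\rho\mathcal T$ is Eq~\eqref{eq:slice} with weak inequalities and with the base length $1$ replaced by $\rho$. This system is solvable exactly when $f_\gamma(t)\le\rho$. The second claim follows from Eq~\eqref{eq:dual}, since $\mathcal T$ has height $1/\kappa$. Eq~\eqref{eq:enclosure} follows from Eq~\eqref{eq:rates}.
\end{proof}

The area formula is the one used in \cite[Section 3.1]{Deng}. By Eq~\eqref{eq:enclosure}, a single finite problem determines a triangle that is guaranteed to cover all unit arcs. This requires the global minimum $v_{K,M}$, or a proved lower bound for it; a numerical local minimum is not sufficient.

\end{document}
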